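\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Seedless dimensionality reduction for noisy vectors -- letting the noise supply the randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether noise in the data can replace the random matrix in the Johnson--Lindenstrauss lemma. Every $x\in\R^n$ is observed as $(I+\sigma W)x$, for one unknown Gaussian matrix $W$, and a single fixed map into $\R^m$ must preserve each clean distance with probability $1-\delta$. We find the least possible distortion over all maps, linear or not, to within a factor $1+o(1)$. The result holds for $m=n^{o(1)}$, $e^{-o(m)}\le\delta\le n^{-1/2}$ and $\sigma^2n=n^{\alpha+o(1)}$, where $\alpha\ge0$ and $\alpha\notin\{1/3,1/5,\dots\}$.

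Keeping the first $m$ coordinates is asymptotically optimal while $\sigma^2m\ge1/3$. With less noise the optimal distortion is a staircase: it is $2$ down to $\alpha=1/3$, then $2.72\ldots$ down to $\alpha=1/5$, and so on. When the noise is a fixed fraction of the signal it is of order $\sqrt{\log n}$, whereas linear maps need order $\sqrt{n/m}$. The nonlinear maps attaining these bounds also embed noisy subspaces. They are non-explicit, but can be evaluated with polynomially many arithmetic operations.
\end{abstract}

\section{Introduction}

Many algorithms begin by reducing the dimension of their input with a map chosen before the input is seen. Their guarantees rest on the following result.

\begin{lemma}[JL Lemma \cite{JL,Ver}]
Let $\epsilon,\delta\in(0,1/2)$, and let $S\in\R^{m\times n}$ have independent $N(0,1/m)$ entries, with $m\ge C\epsilon^{-2}\log(1/\delta)$. For every $x,y\in\R^n$, with probability at least $1-\delta$,
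\[
(1-\epsilon)\|x-y\|\le\|Sx-Sy\|\le(1+\epsilon)\|x-y\|.
\]
\end{lemma}

Here and below $\|\cdot\|$ is the Euclidean or operator norm, and $C$ is an absolute constant that may change from line to line.

The randomness of $S$ is essential. By a volume argument, no fixed map $\R^n\to\R^m$ with $m<n$ has finite distortion. So the map cannot be fixed once and published if the inputs may then depend on it.

Following the smoothed analysis of Spielman and Teng \cite{ST}, Shao \cite{Shao} studied embeddings of noisy vectors
\begin{equation}\label{eq:shao}
\tilde x=x+\sigma\|x\|r,\qquad r\sim N(0,I_n).
\end{equation}
That paper shows that enough noise lets random sampling and hashing matrices recover $\|x\|$, and it argues that noise is a resource. We ask whether this resource can make the embedding \emph{deterministic}, and at what price.

To speak of distances, we need \eqref{eq:shao} to hold for differences of vectors as well. We therefore put
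\begin{equation}\label{eq:model}
\tilde x=(I+\sigma W)x,\qquad \rho=\sigma^2n,
\end{equation}
where $W\in\R^{n\times n}$ has independent $N(0,1)$ entries and is the same for all $x$. This is the only such extension whose noise coordinates are independent centred Gaussian processes, because polarisation forces their covariance to be $\sigma^2\ip xy$. The number $\rho$ is the ratio of noise energy to signal energy. The embedding sees one noisy vector at a time and never sees $W$.

\begin{definition}[Seedless embedding]
A Borel map $F:\R^n\to\R^m$ is a $(D,\delta)$-seedless embedding at noise level $\sigma$ if, for every $x,y\in\R^n$,
\[
\P_W\big(\|x-y\|\le\|F(\tilde x)-F(\tilde y)\|\le D\|x-y\|\big)\ge1-\delta .
\]
We write $D^*=D^*(n,m,\sigma,\delta)$ for the infimum of the $D$ for which such a map exists.
\end{definition}

A set of $N$ points is handled by taking $\delta$ of order $N^{-2}$. The answer involves the following constants. For odd $k$, let
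\begin{equation}\label{eq:Dk}
q_k(c)=1+c+\dots+c^{k-1},\qquad D_k=\sqrt{\frac{k}{\min_{-1\le c\le1}q_k(c)}} .
\end{equation}
Thus $D_1=1$, $D_3=2$, $D_5\approx2.72$ and $D_7\approx3.32$. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $n\to\infty$ with $m=n^{o(1)}$, $\delta\le n^{-1/2}$ and $\log(1/\delta)=o(m)$. Let $\sigma^2n=n^{\alpha+o(1)}$ for a constant $\alpha\ge0$.
\begin{enumerate}
\item[(i)] If $\alpha>1/3$, then
\[
D^*=\min\Big\{2,\sqrt{1+\tfrac1{\sigma^2m}}\Big\}+o(1).
\]
\item[(ii)] If $1/k<\alpha<1/(k-2)$ for an odd $k\ge3$, then $D^*=D_k+o(1)$.
\item[(iii)] If $\alpha=0$, then
\[
D^*=(1+o(1))\sqrt{\frac{2\log n}{\log(1+\sigma^2n)}} .
\]
\end{enumerate}
In all three cases, the infimum over linear maps is $(1+o(1))\sqrt{1+1/(\sigma^2m)}$, and a multiple of the projection onto the first $m$ coordinates achieves this value.
\end{theorem}

The nonlinear upper bounds come from a non-asymptotic result, which embeds whole subspaces and allows arbitrarily weak noise.

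\begin{theorem}\label{thm:upper}
There is an absolute constant $C_0$ with the following property. Let $\sigma>0$, $\epsilon,\delta\in(0,1/2)$ and $d\ge1$, let $k$ be odd, and put
\[
L=\big\lceil n\log(3+2\sqrt d/\sigma)\big\rceil,\qquad \gamma=C_0\sqrt{\frac{d+\log(L/\delta)}n}.
\]
Suppose that
\begin{equation}\label{eq:hyp}
\gamma\le\epsilon,\qquad m\ge C_0\,\frac{d\log(2k)+\log(1/\delta)}{\epsilon^2},\qquad \Big(\frac{1+\rho}{1+\gamma\rho}\Big)^k\ge L .
\end{equation}
Then there is one map $F:\R^n\to\R^m$ such that, for every $d$-dimensional subspace $V\subseteq\R^n$, with probability at least $1-\delta$ over $W$,
\[
\|x-y\|\le\|F(\tilde x)-F(\tilde y)\|\le(1+\epsilon)D_k\|x-y\|\quad\text{for all }x,y\in V.
\]
The map can be evaluated with a number of arithmetic operations polynomial in $m$, $k$ and $L$.
\end{theorem}

Both theorems are proved in Section 2.

\subsection{Related work}

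For random linear maps the dimension in the JL Lemma is optimal \cite{JW,KMN}. The optimal dimension for finite sets is studied in \cite{LN} and settled in \cite{Jain}. Sparse random maps are analysed in \cite{FKL} for vectors and in \cite{Hei} for subspaces.

Derandomisation has followed two routes. One lets the map depend on the data \cite{EIO}. The other shortens the random seed \cite{KMN}. Neither gives a fixed map for inputs that are not yet known. Hardt and Woodruff \cite{HW} showed that linear sketches can be broken by adaptively chosen inputs, and Ajtai et al.\ \cite{white} study adversaries who see all of an algorithm's randomness. Mitzenmacher and Vadhan \cite{MV} used randomness in the data to reduce the randomness needed for hashing.

The closest work is \cite{Shao}. It treats the norm of one noisy vector under a random linear map, and names subspaces as a further direction. We know of no earlier upper or lower bound on $D^*$ that accounts for nonlinear maps.

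Several of our tools come from elsewhere. Random projections of tensor powers are used for polynomial kernels \cite{KK}, and compressing one tensor factor at a time follows Ahle et al.\ \cite{Ahle}. Embedding a manifold through its normalised secants follows Baraniuk and Wakin \cite{BW}. A high-moment bound followed by a union bound over sources is the usual way to show that deterministic extractors exist \cite{TV}. The lower bound uses Schoenberg's expansion \cite{Sch} and compares noise stability at several correlations, as O'Donnell, Wu and Zhou \cite{OWZ} do for locality-sensitive hashing.

\section{Proof of the main results}

We begin with the standard facts that we need. Throughout, $\tau=1/(1+\rho)$, and $r,r'$ are independent standard Gaussian vectors.

\paragraph{Gaussian vectors and matrices}
The following can be found in, or read off from, \cite{Ver}. Part (c) combines the matrix deviation inequality with Dudley's inequality.

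\begin{lemma}\label{lem:gauss}
\begin{enumerate}
\item[(a)] If $f$ is $K$-Lipschitz, then $\operatorname{Var}f(r)\le K^2$ and $\P(f(r)-\E f(r)\ge t)\le e^{-t^2/2K^2}$.
\item[(b)] For $p\ge q$, the singular values of a $p\times q$ standard Gaussian matrix lie within $\sqrt q+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$.
\item[(c)] Let $T$ lie in the ball of radius $2$ about the origin and have $t$-nets of size at most $(K/t)^p$ for $0<t\le1$, where $K\ge2$ and $p\ge1$. If $S$ has $m$ rows and independent $N(0,1/m)$ entries, then
\[
\E\sup_{x\in T}\big|\|Sx\|-\|x\|\big|\le C\sqrt{p\log(K)/m}.
\]
\item[(d)] The law of $r+a$ has density $e^{\ip ar-\|a\|^2/2}$ with respect to that of $r$. The second moment of this density is $e^{\|a\|^2}$.
\end{enumerate}
\end{lemma}

For a unit vector $u$, a direct computation gives
\begin{equation}\label{eq:norm}
\E(\sqrt\tau\|\tilde u\|-1)^2\le\E(\tau\|\tilde u\|^2-1)^2=\frac{4\rho+2\rho^2}{n(1+\rho)^2}\le\frac2n .
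\end{equation}

\paragraph{Spherical harmonics and Hermite polynomials}
See \cite{AH} and \cite[Chapter 11]{OD}. Give $S^{n-1}$ its uniform probability measure. Every $g\in L^2(S^{n-1};\R^m)$ is an orthogonal sum of spherical harmonics $g_j$ of degrees $j\ge0$. The operator that replaces $g(u)$ by the average of $g$ over $\{\theta:\ip\theta u=t\}$ multiplies $g_j$ by
\begin{equation}\label{eq:laplace}
P_j(t)=\E\big(t+iZ\sqrt{1-t^2}\big)^j .
\end{equation}
Here $Z$ is a coordinate of a uniform point of $S^{n-2}$. It is symmetric, $\E Z^2=1/(n-1)$, and $\E e^{\lambda Z}\le e^{\lambda^2/(2(n-1))}$. By the Poincar\'e inequality, a real $K$-Lipschitz function on $S^{n-1}$ has variance at most $K^2/(n-1)$.

Similarly, let $f$ be a function on Gaussian space whose Hermite components have squared norms $w_j$. Then
\begin{equation}\label{eq:hermite}
\E\big\langle f(r),f(cr+\sqrt{1-c^2}\,r')\big\rangle=\sum_{j\ge0}w_jc^j,\qquad w_1=\|\E f(r)r^T\|_F^2 .
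\end{equation}

\subsection{The geometry of odd tensor powers}

Let $\Phi_k(z)=z^{\otimes k}/\|z\|^{k-1}$ and $\Phi_k(0)=0$. The constant $D_k$ comes from this map.

\begin{lemma}\label{lem:Dk}
Let $k$ be odd. Then $k\le D_k^2\le2k$, and $D_k^2/k\to2$ as $k\to\infty$. For all $a,b\in\R^n$,
\begin{equation}\label{eq:phi}
\frac{k}{D_k^2}\|a-b\|^2\le\|\Phi_k(a)-\Phi_k(b)\|^2\le k\|a-b\|^2 .
\end{equation}
If $k\ge3$, there is $s$ with $0<s\le1-2/(3k)$ and
\begin{equation}\label{eq:s}
\frac{1-s^{k-1}}{k-1}=\frac{1+s^k}{k}=\frac{1+s}{D_k^2}.
\end{equation}
\end{lemma}

\begin{proof}
On $[0,1]$ we have $1\le q_k\le k$. For $s\in[0,1]$ we have $q_k(-s)=(1+s^k)/(1+s)\in[1/2,1]$, and this tends to $1/2$ for $s=1-k^{-1/2}$. This proves the claims on the size of $D_k$.

If $c$ is the cosine of the angle between $a$ and $b$, then
\begin{equation}\label{eq:exact}
\|\Phi_k(a)-\Phi_k(b)\|^2=(\|a\|-\|b\|)^2+2\|a\|\|b\|(1-c)q_k(c).
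\end{equation}
Replacing $q_k(c)$ by $1$ gives $\|a-b\|^2$, so \eqref{eq:phi} follows.

For $k\ge3$, the minimum of $q_k(-s)$ is attained inside $(0,1)$, where $ks^{k-1}(1+s)=1+s^k$. This rearranges to $1-s^{k-1}=(k-1)s^{k-1}(1+s)$, which gives \eqref{eq:s}. It also gives $s^{k-1}\le1/k\le1/3$. Bernoulli's inequality then yields $1-s\ge2/(3k)$.
\end{proof}

\subsection{A lower bound from the harmonic expansion of an embedding}

In this subsection and the next, $n\to\infty$, $m=n^{o(1)}$, $\delta\le n^{-1/2}$, and $F$ is a $(D,\delta)$-seedless embedding. We show that $F$ has almost no weight on low degrees, and that high degrees force distortion.

Translate $F$ so that $F(0)=0$. Let $\bar F$ be $F$ followed by the nearest-point projection onto the ball of radius $D$ about the origin. This projection is $1$-Lipschitz, so for all $x,y$,
\begin{equation}\label{eq:U}
\begin{aligned}
\E\|\bar F(\tilde x)-\bar F(\tilde y)\|&\le D(\|x-y\|+2\delta),\\
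\E\|\bar F(\tilde x)-\bar F(\tilde y)\|^2&\le D^2(\|x-y\|^2+4\delta).
\end{aligned}
\end{equation}
For a unit vector $x$, the pair $(x,0)$ shows that $\bar F(\tilde x)=F(\tilde x)$ with probability at least $1-\delta$. Hence, for unit vectors $x,y$,
\begin{equation}\label{eq:Lo}
\E\|\bar F(\tilde x)-\bar F(\tilde y)\|^2\ge(1-3\delta)\|x-y\|^2 .
\end{equation}

For a unit vector $u$, write $\tilde u=R\Theta$ with $R=\|\tilde u\|$. The law of $R$ does not depend on $u$. If $u$ is uniform and independent of $W$, then $\Theta$ is uniform and independent of $R$. Define
\[
g(\theta)=\E\bar F(R\theta),\qquad w_j=\|g_j\|_{L^2}^2,\qquad\text{so that}\quad\sum_jw_j\le D^2 .
\]

\begin{lemma}\label{lem:radial}
For uniform $u$, we have $\E\|\bar F(R\Theta)-g(\Theta)\|^2\le12D^2n^{-1/2}$.
\end{lemma}

\begin{proof}
Let $R'$ be an independent copy of $R$. Apply \eqref{eq:U} to $x=u$ and $y=\sqrt\tau R'u$, and use \eqref{eq:norm}:
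\[
\E\|\bar F(R\Theta)-\bar F(\sqrt\tau RR'\Theta)\|^2\le D^2(2/n+4\delta)\le6D^2n^{-1/2}.
\]
The same holds with $R$ and $R'$ exchanged. Hence $\E\|\bar F(R\Theta)-\bar F(R'\Theta)\|^2\le24D^2n^{-1/2}$. This expectation is twice the one in the lemma.
\end{proof}

\begin{lemma}\label{lem:profile}
Let $u,v$ be a uniformly random pair of unit vectors with $\ip uv=c$, where $1-c^2\ge n^{-1/8}$. Then
\[
\E\|\bar F(\tilde u)-\bar F(\tilde v)\|^2=2\sum_{j\ge1}w_j(1-c^j)+O(D^2n^{-1/4}).
\]
\end{lemma}

\begin{proof}
Let $\tilde c$ be the cosine of the angle between $\tilde u$ and $\tilde v$. The law of $(\tilde u,\tilde v)$ is rotation invariant. So by Lemma \ref{lem:radial} the left side equals
\[
2\sum_{j\ge1}w_j\big(1-\E P_j(\tilde c)\big)+O(D^2n^{-1/4}).
\]
It remains to show that $\E P_j(\tilde c)=c^j+O(n^{-1/4})$ uniformly in $j$. We have
\[
|\tilde c-c|\le\big|\tau\|\tilde u\|\|\tilde v\|-1\big|+\big|\tau\ip{\tilde u}{\tilde v}-c\big|,
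\]
so $\E|\tilde c-c|=O(n^{-1/2})$ by \eqref{eq:norm} and polarisation.

Let $j\le n^{1/4}$. A second-order Taylor expansion in \eqref{eq:laplace} gives $|P_j(t)-t^j|\le j^2\E Z^2/2=O(n^{-1/2})$. Also $\E|\tilde c^j-c^j|\le j\E|\tilde c-c|=O(n^{-1/4})$.

Let $j>n^{1/4}$. Then \eqref{eq:laplace} gives
\[
|\E P_j(\tilde c)|\le\E\big(1-(1-\tilde c^2)(1-Z^2)\big)^{j/2}.
\]
By Markov's inequality, $(1-\tilde c^2)(1-Z^2)\ge n^{-1/8}/4$ except with probability $O(n^{-3/8})$. Hence both $\E P_j(\tilde c)$ and $c^j$ are $O(n^{-1/4})$.
\end{proof}

The next lemma is where the small target dimension enters.

\begin{lemma}\label{lem:low}
Let $\beta>0$ be constant, $1\le J\le n^{o(1)}$ and $(1+\rho)^J\le n^{1-\beta}$. Then $\sum_{j=1}^Jw_j\le D^2n^{-\Omega(1)}$.
\end{lemma}

\begin{proof}
Put $h(u)=\E\bar F(\tilde u)$ for $u\in S^{n-1}$. By \eqref{eq:U}, each coordinate $\psi$ of $h$ is within $2D\delta$ of the $D$-Lipschitz function $u\mapsto\inf_v\{\psi(v)+D\|u-v\|\}$. The Poincar\'e inequality gives
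\begin{equation}\label{eq:h}
\sum_{j\ge1}\|h_j\|_{L^2}^2\le m\Big(\frac{2D^2}{n-1}+8D^2\delta^2\Big)\le\frac{12mD^2}n .
\end{equation}

Let $T=\ip\Theta u$. The law of $(R,T)$ does not depend on $u$. Given $(R,T)$, the vector $\Theta$ is uniform on $\{\theta\in S^{n-1}:\ip\theta u=T\}$. Let $\bar F_{j,R}$ be the degree-$j$ component of $\theta\mapsto\bar F(R\theta)$. Then
\begin{equation}\label{eq:mult}
h_j=\E\big[P_j(T)\bar F_{j,R}\big]=\E[P_j(T)]\,g_j+\E\big[P_j(T)(\bar F_{j,R}-g_j)\big].
\end{equation}
The numbers $e_j^2=\E\|\bar F_{j,R}-g_j\|_{L^2}^2$ sum to at most $12D^2n^{-1/2}$, by Lemma \ref{lem:radial}.

We next estimate $P_j(T)$ with small relative error. Write $\tilde u=u+\sigma r$, so that $RT=1+\sigma\ip ru$. Since $|T|\le1$ and $\sigma\sqrt\tau\le n^{-1/2}$,
\[
|T-\sqrt\tau|\le|\sqrt\tau R-1|+n^{-1/2}|\ip ru| .
\]
The variable $\sqrt\tau R$ is an $n^{-1/2}$-Lipschitz function of $r$. Take $Z$ independent of $r$. By Lemma \ref{lem:gauss}(a) and \eqref{eq:norm}, the variable $Y=\sqrt n(|T-\sqrt\tau|+|Z|)$ has sub-Gaussian tails with absolute constants. From \eqref{eq:laplace},
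\[
|\tau^{-j/2}P_j(T)-1|\le\E_Z\exp\big(jY/\sqrt{n\tau}\big)-1 .
\]
Now $n\tau\ge n^\beta$ and $J\le n^{o(1)}$. So for large $n$ the right side has $L^2$ norm at most $1/2$ for all $j\le J$.

By \eqref{eq:mult} and the Cauchy--Schwarz inequality, it follows that
\[
\tfrac12\sqrt{w_j}\le\tau^{-j/2}\|h_j\|_{L^2}+\tfrac32e_j\qquad(1\le j\le J).
\]
Square and sum, using \eqref{eq:h} and $\tau^{-j}\le n^{1-\beta}$. This gives $\sum_{j=1}^Jw_j\le CD^2(mn^{-\beta}+n^{-1/2})$.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $\beta>0$ be constant, and let $k$ be odd with $3\le k\le n^{o(1)}$ and $(1+\rho)^{k-2}\le n^{1-\beta}$. Then $D\ge(1-o(1))D_k$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:profile} and \eqref{eq:U} with $c=1-t$, where $t=n^{-1/8}$. Since $1-(1-t)^j\ge(1-kt)\min(j,k)\,t$, we obtain
\begin{equation}\label{eq:energy}
(k-1)w_{k-1}+k\sum_{j\ge k}w_j\le(1+o(1))D^2 .
\end{equation}
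Next apply Lemma \ref{lem:profile} and \eqref{eq:Lo} with $c=-s$, where $s$ is from Lemma \ref{lem:Dk}. This is allowed because $1-s^2\ge2/(3k)$. Lemma \ref{lem:low} disposes of the degrees $j\le k-2$, so
\[
(1-3\delta)(1+s)\le(1-s^{k-1})w_{k-1}+(1+s^k)\sum_{j\ge k}w_j+D^2n^{-\Omega(1)} .
\]
By \eqref{eq:s} and \eqref{eq:energy}, the first two terms on the right total at most $(1+o(1))(1+s)D^2/D_k^2$. The last term is $o(D^2/D_k^2)$, because $D_k^2\le2k\le n^{o(1)}$.
\end{proof}

\subsection{A lower bound for strong noise}

When $\sigma^2m$ is of constant order, the linear part of $F$ need not be negligible. We account for it exactly.

\begin{lemma}\label{lem:window}
If $\sigma\ge n^{-o(1)}$, then $D^2\ge(1-o(1))\min\{4,\,1+1/(\sigma^2m)\}$.
\end{lemma}

\begin{proof}
Let $f(r)=\bar F(\sigma r)$. In this proof $w_j$ denotes the squared norm of its degree-$j$ Hermite component. The matrix $A=\E f(r)r^T$ has $m$ rows, so $\|A\|^2\ge w_1/m$.

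Let $e$ be any unit vector, and let $u$ be uniform on the unit sphere of $e^\perp$. Then $\tilde u$ is independent of $\tilde e$. The $\chi^2$ divergence of the law of $\tilde u$ from that of $\sigma r$ is
\[
\E e^{Z/\sigma^2}-1\le n^{-1+o(1)} .
\]
Hence $(\tilde u,\tilde e)$ is within $n^{-1/2+o(1)}$ of $(\sigma r,e+\sigma r')$ in total variation.

First take $e$ uniformly random. Then $\tilde e$ has the same law as $\tilde u$, so $(\tilde u,\tilde e)$ is within $n^{-1/2+o(1)}$ of $(\sigma r,\sigma r')$. Apply \eqref{eq:Lo} to $x=u$ and $y=(-u+\sqrt3e)/2$. By \eqref{eq:hermite},
\[
3(1-3\delta)\le2\sum_{j\ge1}w_j\big(1-(-\tfrac12)^j\big)+o(D^2).
\]
With $B=2w_2+3\sum_{j\ge3}w_j$, this gives
\begin{equation}\label{eq:far}
1-o(1)\le w_1+B/4+o(D^2).
\end{equation}

Now take $e$ with $\|Ae\|=\|A\|$. Put $t=n^{-1/8}$, $c=\sqrt{1-t^2}$ and $a=te/\sigma$, and note that $\|a\|^2=o(t)$. Apply \eqref{eq:U} to $x=u$ and $y=cu\pm te$. The vectors $X_\pm=f(cr+tr'\pm a)-f(r)$ then satisfy
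\begin{equation}\label{eq:X}
\E\|X_\pm\|^2\le(1+o(1))D^2t^2 .
\end{equation}
Let $U(z)\ge0$ be the total variance of $f(cz+tr')$. Conditioning on $r$ gives
\[
\E\|X_\pm\|^2\ge\E U(r\pm a/c)+\|\E X_\pm\|^2 .
\]
By Lemma \ref{lem:gauss}(d) and $\cosh\ge1$, the average of the first term over the two signs is at least
\[
e^{-\|a\|^2/2c^2}\,\E U(r)=(1-o(1))\sum_{j\ge1}w_j(1-c^{2j})\ge(1-o(1))t^2(w_1+B).
\]
Expanding the density in Lemma \ref{lem:gauss}(d) gives $\E X_\pm=\pm Aa+O(D\|a\|^2)=\pm Aa+o(Dt)$. Since $\|\E X_\pm\|=O(Dt)$ by \eqref{eq:X}, the second term is
\[
\|Aa\|^2+o(D^2t^2)\ge\frac{t^2w_1}{\sigma^2m}-o(D^2t^2).
\]
Therefore $(1+1/(\sigma^2m))w_1+B\le(1+o(1))D^2$. Together with \eqref{eq:far}, this proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

We use Theorem \ref{thm:upper}, which is proved independently in the next subsection.

\begin{proof}[Proof of Theorem \ref{thm:main}]
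\emph{Linear maps.} Let $P$ keep the first $m$ coordinates, and let $v$ be a unit vector. The variable $\|Pv+\sigma Pr\|$ is $\sigma$-Lipschitz in $r$, and its mean square lies in $[\sigma^2m,\,1+\sigma^2m]$. With probability at least $1-\delta$, it is within $C\sigma\sqrt{\log(1/\delta)}=o(\sigma\sqrt m)$ of its root mean square. So a multiple of $P$ has the claimed distortion.

Conversely, let a matrix $S$ be a $(D,\delta)$-seedless embedding. A unit vector in its kernel shows that $\sigma^2\|S\|_F^2\ge1-\delta$. For a top right singular vector $v$,
\[
\mu:=\E\|S\tilde v\|^2=\|S\|^2+\sigma^2\|S\|_F^2\ge(1-\delta)\Big(1+\frac1{\sigma^2m}\Big).
\]
Since $S\tilde v$ is Gaussian, $\E\|S\tilde v\|^4\le3\mu^2$. Hence $\mu\le D^2+\sqrt{3\delta}\,\mu$, which gives the matching lower bound.

\emph{Upper bounds.} We apply Theorem \ref{thm:upper} with $d=2$, $k\le n$, and $\epsilon\to0$ slowly. We have $L=n^{1+o(1)}$, $\gamma=n^{-1/2+o(1)}$ and $\log n\le2\log(1/\delta)=o(m)$. So the first two conditions in \eqref{eq:hyp} hold.

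If $k\ge3$ is fixed and $\alpha>1/k$, the third condition holds because
\[
\frac{1+\gamma\rho}{1+\rho}\le\tau+\gamma\le n^{-\min(\alpha,1/2)+o(1)} .
\]
This gives the upper bound in (ii). Taking the better of $k=3$ and the linear map gives the upper bound in (i).

If $\alpha=0$, put $\kappa=\log n/\log(1+\rho)$. Then $\kappa\to\infty$, $\kappa=n^{o(1)}$ and $\log(1+\gamma\rho)=o(\log(1+\rho))$. So the third condition holds for some odd $k=(1+o(1))\kappa$. By Lemma \ref{lem:Dk}, $D_k^2=(2+o(1))\kappa$.

\emph{Lower bounds.} Part (ii) follows from Lemma \ref{lem:lower}, since $\alpha(k-2)<1$. Part (i) follows from (ii) with $k=3$ when $\alpha<1$, and from Lemma \ref{lem:window} when $\alpha\ge1$. For (iii), fix $\beta\in(0,1)$ and take the largest odd $k$ with $k-2\le(1-\beta)\kappa$. Lemmas \ref{lem:lower} and \ref{lem:Dk} give $(D^*)^2\ge(2-o(1))(1-\beta)\kappa$, and $\beta$ is arbitrary.
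\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

Two independent noisy copies of a subspace are separated by a definite angle, so their $k$-th tensor powers are nearly orthogonal. One Gaussian matrix therefore acts almost independently on many copies. We need three lemmas to make this precise.

For a subspace $E\subseteq\R^n$, let
\[
\Omega(E)=\Big\{\frac{a^{\otimes k}-b^{\otimes k}}{\|a^{\otimes k}-b^{\otimes k}\|}:a,b\in E,\ a\ne b\Big\}.
\]
This is also the set of normalised secants of $\Phi_k(E)$.

\begin{lemma}\label{lem:secant}
If $k$ is odd and $\dim E=d$, then for $0<t\le1$ the set $\Omega(E)$ contains a $t$-net of size at most $(Ck^2/t)^{3d}$.
\end{lemma}

\begin{proof}
By scaling, and replacing $(a,b)$ by $(-b,-a)$ if necessary, we may assume $\lambda:=\|b\|\le\|a\|=1$. With $v=(a-b)/\|a-b\|$,
\[
\frac{a^{\otimes k}-b^{\otimes k}}{\|a-b\|}=\Psi(a,b,v):=\sum_{i=0}^{k-1}a^{\otimes i}\otimes v\otimes b^{\otimes(k-1-i)} .
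\]
This tensor has norm at least $1/4$. If $\lambda^k\le1/2$, this follows from the triangle inequality. Otherwise, with $c$ the cosine between $a$ and $b$, the bound $q_k\ge1/2$ gives
\[
\|a^{\otimes k}-b^{\otimes k}\|^2=(1-\lambda^k)^2+2\lambda^k(1-c^k)\ge(1-\lambda)^2+\tfrac12(1-c)\ge\tfrac14\|a-b\|^2 .
\]
The map $\Psi$ is $k^2$-Lipschitz on a product of three unit balls. So $\Omega(E)$ is the image of a subset of that product under an $8k^2$-Lipschitz map, and the volume bound applies.
\end{proof}

The second lemma is needed only to make $F$ cheap to evaluate.

\begin{lemma}\label{lem:compress}
Let $n\ge4$ and $\eta\in(0,1)$. There is a linear map $\Pi:(\R^n)^{\otimes k}\to\R^M$, with $M$ polynomial in $n,k,1/\eta$, such that
\[
\big|\|\Pi\omega\|^2-\|\omega\|^2\big|\le\eta\|\omega\|^2
\]
for every linear combination $\omega$ of four $k$-th tensor powers. Computing $\Pi(z^{\otimes k})$ takes $O(kM^2n)$ operations.
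\end{lemma}

\begin{proof}
Let $\Gamma_1\in\R^{M\times n}$ and $\Gamma_2,\dots,\Gamma_k\in\R^{M\times Mn}$ have independent $N(0,1/M)$ entries, and put
\[
\Pi=\Gamma_k(\Gamma_{k-1}\otimes I_n)\cdots(\Gamma_1\otimes I_n^{\otimes(k-1)}).
\]
Then $\Pi(z^{\otimes k})=y_k$, where $y_1=\Gamma_1z$ and $y_i=\Gamma_i(y_{i-1}\otimes z)$.

For a fixed nonzero matrix $X$, the ratio $\|\Gamma_iX\|_F^2/\|X\|_F^2$ is a convex combination of $\chi^2_M/M$ variables. So it is within $\eta/(8k)$ of $1$ except with probability $2e^{-M\eta^2/(Ck^2)}$. Applying this to each factor in turn, a fixed unit tensor satisfies $|\|\Pi\omega\|-1|\le\eta/4$ except with probability $2ke^{-M\eta^2/(Ck^2)}$. By Lemma \ref{lem:gauss}(b), $\|\Pi\|\le(3\sqrt n)^k$ except with probability $2ke^{-M/2}$.

Every unit tensor in the statement has the form $Q^{\otimes k}\omega_0$. Here $Q\in\R^{n\times4}$ has orthonormal columns, and $\omega_0$ is a unit symmetric tensor over $\R^4$. Such symmetric tensors span a space of dimension at most $(k+1)^3$, and $Q\mapsto Q^{\otimes k}$ is $k$-Lipschitz in operator norm on such $Q$. So these tensors have a net of resolution $\eta(3\sqrt n)^{-k}/16$ whose size has logarithm $O((n+k^3)k\log(n/\eta))$. For polynomially large $M$, a union bound gives $|\|\Pi\omega\|-1|\le\eta/3$ for all of them with positive probability.
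\end{proof}

For the third lemma, fix $Q\in\R^{n\times d}$ with orthonormal columns and $\ell\ge1$, and put $\gamma_0=\sqrt{(d+\ell)/n}$. Let $C_1$ be a large absolute constant. Call $G\in\R^{n\times d}$ \emph{regular} if
\[
\|Q^TG\|\le C_1\gamma_0\sqrt n\quad\text{and}\quad\|G^TG-nI\|\le C_1\gamma_0n.
\]
Call $G,G'$ \emph{compatible} if $\|G'^TG\|\le C_1\gamma_0n$. Let $E(G)$ be the column space of $Q+\sigma G$.

\begin{lemma}\label{lem:angle}
Suppose that $\gamma_0$ is below a small absolute constant.
\begin{enumerate}
\item[(a)] A standard Gaussian $G$ is regular with probability at least $1-e^{-\ell}$. It is compatible with a given regular $G'$ with probability at least $1-e^{-\ell}$.
\item[(b)] If $G$ is regular, the singular values of $\sqrt\tau(Q+\sigma G)$ are within $C\gamma_0$ of $1$.
\item[(c)] If $G,G'$ are regular and compatible, then all unit vectors $z\in E(G)$ and $z'\in E(G')$ satisfy $|\ip z{z'}|\le(1+C\gamma_0\rho)/(1+\rho)$.
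\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from Lemma \ref{lem:gauss}(b). Indeed, $Q^TG$ is a $d\times d$ standard Gaussian matrix, and $G'^TG$ is distributed as $(G'^TG')^{1/2}$ times such a matrix. Part (b) follows by expanding the Gram matrix.

For (c), we find bases $B,B'$ of the two subspaces such that, in operator norm,
\begin{equation}\label{eq:bases}
B^TB,\ B'^TB'=(1+\rho)I+O(\gamma_0\rho),\qquad B'^TB=I+O(\gamma_0\rho).
\end{equation}
If $\rho\ge1$, take $B=Q+\sigma G$ and $B'=Q+\sigma G'$. If $\rho<1$, then $\|\sigma Q^TG\|\le C_1\gamma_0$, and we take
\[
B=(Q+\sigma G)(I+\sigma Q^TG)^{-1}=Q+H,\qquad H=\sigma(I-QQ^T)G(I+\sigma Q^TG)^{-1},
\]
and likewise $B'=Q+H'$. Then $Q^TH=0$, $H^TH=\rho I+O(\gamma_0\rho)$ and $H'^TH=O(\gamma_0\rho)$, so \eqref{eq:bases} holds again. In both cases,
\[
|\ip z{z'}|\le\frac{1+O(\gamma_0\rho)}{1+\rho-O(\gamma_0\rho)}\le\frac{1+C\gamma_0\rho}{1+\rho}.\qedhere
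\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Put $\epsilon_1=\epsilon/10$, $\delta_1=\delta^2/12$ and $\ell=\log(2L/\delta_1)$. For large $C_0$, Lemma \ref{lem:angle} applies with $C\gamma_0\le\gamma/10\le\epsilon_1$, and also $1/L\le\epsilon_1/4$. Take $\Pi$ from Lemma \ref{lem:compress} with $\eta=1/L$. On $\Omega(\R^n)$ this map is $2$-Lipschitz, and by polarisation it changes inner products by at most $1/L$.

Let $S\in\R^{m\times M}$ have independent $N(0,1/m)$ entries. For a $d$-dimensional subspace $E$, put
\[
\operatorname{err}(S,E)=\sup_{\omega\in\Omega(E)}\big|\|S\Pi\omega\|-1\big| .
\]
Call $E$ \emph{bad} if $\operatorname{err}(S,E)>\epsilon_1$. By Lemmas \ref{lem:gauss}(c) and \ref{lem:secant},
\[
\E\operatorname{err}(S,E)\le C\sqrt{d\log(2k)/m}+1/L\le\epsilon_1/2 .
\]

\emph{Step 1: many separated subspaces are rarely all bad.}
Fix $Q$, and fix regular, pairwise compatible $G_1,\dots,G_L$. Let $P_i$ be the orthogonal projection onto $E_i=E(G_i)$. Any $\omega_i\in\Omega(E_i)$ lies in $E_i^{\otimes k}$. By Lemma \ref{lem:angle}(c) and \eqref{eq:hyp},
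\[
|\ip{\omega_i}{\omega_j}|\le\|P_iP_j\|^k\le1/L\qquad(i\ne j).
\]
Hence the Gram matrix of $\Pi\omega_1,\dots,\Pi\omega_L$ has norm at most $3$. For every $m\times M$ matrix $\Delta$, it follows that
\[
\sum_{i=1}^L\|\Delta\Pi\omega_i\|\le\sqrt{3L}\,\|\Delta\|_F .
\]
So $\sum_i\operatorname{err}(S,E_i)$ is a $\sqrt{3L}$-Lipschitz function of $S$, with mean at most $L\epsilon_1/2$. Lemma \ref{lem:gauss}(a) gives
\begin{equation}\label{eq:allbad}
\P_S(E_1,\dots,E_L\text{ are all bad})\le e^{-Lm\epsilon_1^2/24}.
\end{equation}

\emph{Step 2: one clean subspace.}
For standard Gaussian $G$, let $p_Q(S)=\P_G(E(G)\text{ is bad})$. Draw independent standard Gaussian $G_1,\dots,G_L$, independently of $S$. Let $\mathcal A$ be the event that they are regular and pairwise compatible and that every $E(G_i)$ is bad. By \eqref{eq:allbad}, $\P(\mathcal A)\le e^{-Lm\epsilon_1^2/24}$.

Fix $S$ with $p_Q(S)>\delta_1$, and reveal the $G_i$ in order. Suppose that the earlier ones meet the requirements of $\mathcal A$. By Lemma \ref{lem:angle}(a), the next one does so with probability at least $\delta_1-Le^{-\ell}=\delta_1/2$. Thus $\P(\mathcal A\mid S)\ge(\delta_1/2)^L$. By \eqref{eq:hyp},
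\begin{equation}\label{eq:oneQ}
\P_S\big(p_Q(S)>\delta_1\big)\le(2/\delta_1)^Le^{-Lm\epsilon_1^2/24}\le e^{-2Ld}.
\end{equation}

\emph{Step 3: all clean subspaces.}
The set of $n\times d$ matrices with orthonormal columns contains a $\sigma$-net in Frobenius norm of size at most $(1+2\sqrt d/\sigma)^{nd}\le e^{Ld}$. By \eqref{eq:oneQ}, we can fix $S$ such that $p_{Q'}(S)\le\delta_1$ for every $Q'$ in the net.

Given any $Q$, choose $Q'$ in the net with $\|Q-Q'\|_F\le\sigma$. Badness depends only on the matrix $Q+\sigma G$. So Lemma \ref{lem:gauss}(d) and the Cauchy--Schwarz inequality give
\[
p_Q(S)\le\sqrt{e\,p_{Q'}(S)}\le\delta/2 .
\]

\emph{Step 4: the embedding.}
Let $F_0=S\Pi\Phi_k$. Let $Q$ be an orthonormal basis of $V$. Then $G=WQ$ is standard Gaussian and $(I+\sigma W)V=E(G)$. With probability at least $1-\delta$, the matrix $G$ is regular and $E(G)$ is not bad. On this event, for all distinct $x,y\in V$, both ratios
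\begin{equation}\label{eq:final}
\frac{\|F_0(\tilde x)-F_0(\tilde y)\|}{\|\Phi_k(\tilde x)-\Phi_k(\tilde y)\|}
\qquad\text{and}\qquad
\frac{\sqrt\tau\,\|\tilde x-\tilde y\|}{\|x-y\|}
\end{equation}
lie in $[1-\epsilon_1,1+\epsilon_1]$. Since $(1+\epsilon_1)^2/(1-\epsilon_1)^2\le1+\epsilon$, it follows from \eqref{eq:phi} that
\[
F=\frac{D_k\sqrt{\tau/k}}{(1-\epsilon_1)^2}\,F_0
\]
satisfies the required inequalities. The operation count follows from Lemma \ref{lem:compress}.
\end{proof}

\section{Discussion and conclusion}

The two halves of the proof describe the same mechanism. Averaging over the noise multiplies the energy of the degree-$j$ part of a map by about $(1+\rho)^{-j}$. What survives is deterministic, and a worst-case input can amplify it by a factor of about $n/m$. A seedless embedding can therefore use only degrees $j$ with $(1+\rho)^j$ at least about $n/m$. High degrees, in turn, stretch short distances more than long ones. The staircase appears because degrees are integers, and identity \eqref{eq:s} explains why even degrees add no steps.

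\paragraph{Discussion on Theorem \ref{thm:main}}
For fixed $\sigma$ and large $n$, the regime emphasised in \cite{Shao}, part (i) shows that subsampling needs no randomness: any fixed set of $m$ coordinates gives distortion $1+o(1)$. No nonlinear map does asymptotically better until the distortion of subsampling reaches $2$. From there a cubic tensor map holds the distortion at $2$ while $\sigma$ falls from about $m^{-1/2}$ almost to $n^{-1/3}$. If the noise has a small fixed length $\eta=\sigma\sqrt n$ relative to the signal, the optimal distortion is about $\sqrt{2\log n}/\eta$, against $\sqrt{n/m}/\eta$ for linear maps.

\paragraph{Discussion on Theorem \ref{thm:upper}}
For bounded $k$, the embedding dimension has the same order as that of a random Gaussian subspace embedding. For $n^{-O(1)}\le\rho\le1$, the last condition in \eqref{eq:hyp} holds with $k=O(\rho^{-1}\log n)$. The distortion is then $O(\sqrt{\rho^{-1}\log n})$, so even inverse-polynomial noise brings it from infinite to polynomial. The probability is over the noise alone. The guarantee therefore holds for inputs chosen by an adversary who knows $F$, provided the noise is drawn afterwards.

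Near neighbours are preserved more accurately. By \eqref{eq:exact} and \eqref{eq:final}, all pairs of unit vectors in $V$ with $k\|x-y\|^2\le\epsilon$ are stretched by a common factor, up to $1+O(\epsilon)$.

Some cases are not settled here. At the jump $\alpha=1/k$, for odd $k\ge3$, the proofs only place $D^*$ between $D_k-o(1)$ and $D_{k+2}+o(1)$. We claim no lower bound for $\alpha<0$ or for $\delta>n^{-1/2}$. The maps in Theorem \ref{thm:upper} come from the probabilistic method, and we do not have an explicit construction. All results concern the shared Gaussian perturbation \eqref{eq:model}, and other laws for $W$ may behave differently.

To conclude, noise in the input can supply all of the randomness that dimensionality reduction needs. The price is a distortion, determined in Theorem \ref{thm:main}, which stays small for weak noise only if the map is nonlinear.

\end{document}
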